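# The range of total Sobol indices over the representations of a stochastic computer model

Claude

*Autonomous unpublished manuscript*

**Abstract**

A stochastic model can be written as a function of its inputs and of a random seed in many ways, and its total Sobol indices depend on that choice. The indices attainable over all such representations are studied. For a scalar output they fill a box, and one representation minimizes all of them. For a vector output, each index has a minimal value, but the minima may be incompatible. The indices that can be guaranteed simultaneously are determined within a factor of four, for every number of inputs and all minimal values. They are obtained by putting the inputs in an order of priority, each input being charged for those that precede it. A converse shows that, in some models, every representation contains such an order. With $p$ inputs and at least three outputs, the unavoidable inflation of the indices lies between $p$ and $3p$ in the worst case. There are models whose minimal indices all tend to zero while the average total index tends to one in every representation.

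**Keywords:** Sobol; total index; stochastic model; representation; common random numbers; optimal transport.

**Contents.** 1 Introduction. 2 Representations and their indices. 3 Balancing the inputs. 4 Outputs of low dimension. 5 Discussion. A Proofs. B Two auxiliary lemmas.

## 1 Introduction

Users of a computer model often need to know which of its inputs may be ignored. The usual tool is the total Sobol index [9, 18]. For a model $Y=f(X,Z)$ with independent inputs $X=(X_1,\dots,X_p)$ and an independent seed $Z$, it is

$$
T_j(f)=\frac{\mathrm E\,|f(X,Z)-f(X^{(j)},Z)|^2}{2\operatorname{Var}Y},\qquad j=1,\dots,p, \tag{1}
$$

where $X^{(j)}$ is $X$ with its $j$th coordinate drawn afresh. For a vector or a trajectory, $|\cdot|$ is a Hilbert norm and $\operatorname{Var}Y=\mathrm E|Y-\mathrm EY|^2$, as in [5].

A stochastic model, however, specifies only the law of $Y$ given $X$. Mazo [16] names the lack of a unique definition of the indices as a first obstacle to the analysis of such models, lets $f$ be any map that produces the output, and lists higher-order indices and multivariate outputs as open directions. His two first-order indices do not depend on $f$, and neither does the total index of the seed [15]. The indices (1) do, as do the seed-by-seed indices of [8]. Kouye, Mazo, Prieur and Vergu [12] showed the dependence of (1) on $f$ by an example, and compared three exact simulators of one epidemic model.

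Two questions follow. Which total indices can a given model produce? Can the model always be coded so that no input looks much more important than it has to?

Some related facts are known. On the real line, inversion of the distribution function couples all pairs of laws optimally. This underlies common random numbers [7] and the Wasserstein indices of [4]. In dimension two or more, no joint coupling of all laws is within a finite factor of the optimal quadratic cost for every pair [14]. For smoothly parametrized laws, the gap between local transport costs and the energy of a random map is studied in [13, 20]. To our knowledge, neither a general guarantee nor the size of the worst case was known for the indices (1).

The first question is answered here completely for scalar outputs, by an elementary argument. The main result concerns vector outputs. Suppose that, for each $j$, some representation gives input $j$ an index below $w_j$. For any order $\prec$ on the inputs, a single representation is built in which

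$$
T_j\le 3\Big(w_j+2\sum_{k\prec j}w_k\Big)\quad\text{for all } j.
$$

Conversely, a model is built in which no representation improves, by more than an absolute factor, on a mixture of these bounds truncated at one. The answer to the second question is therefore negative, and the loss is linear in $p$, already with three outputs.

Section 2 contains the definitions and the scalar case. The construction and its converse are stated in Section 3. Models with two or three outputs are the subject of Section 4, and Section 5 discusses consequences and limits. All proofs are in the appendices.

## 2 Representations and their indices

### 2.1 Definitions

Inputs and seeds take values in standard Borel spaces. A *model* consists of the laws of the independent inputs and of the conditional laws $\mu_x$ of $Y$ given $X=x$. The output lies in a separable Hilbert space, and $0<\operatorname{Var}Y<\infty$.

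**Definition 1.** *A representation of the model is a measurable map $f$, together with a seed $Z$ independent of $X$, such that $(X,f(X,Z))$ has the law of $(X,Y)$.*

Representations exist, because every probability kernel into a standard Borel space can be sampled by a measurable function of its argument and of one uniform variable [10, Lemma 3.22].

Let $\mathrm E_j$ denote integration over $X_j$ alone, and let $X_{-j}$ collect the other inputs. With

$$
D_j(f)=\mathrm E|f-\mathrm E_jf|^2=\tfrac12\,\mathrm E|f(X,Z)-f(X^{(j)},Z)|^2,
$$

we have $T_j(f)=D_j(f)/\operatorname{Var}Y$. Write $T(f)$ for the vector of these indices. Inequalities between vectors are meant coordinatewise.

**Definition 2.** *The range $\mathcal T$ of the model is the closure of the set of all vectors $T(f)$. The minimal and maximal indices are*

$$
I_j=\inf_fT_j(f),\qquad U_j=\frac{\mathrm E\,|Y-\mathrm E[Y\mid X_{-j}]|^2}{\operatorname{Var}Y}.
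$$

These quantities depend only on the model.

### 2.2 First properties and the scalar case

Denote by $W_2^2(\mu,\nu)$ the least value of $\mathrm E|A-B|^2$ over all couplings with $A\sim\mu$ and $B\sim\nu$. Put

$$
\omega_j=\frac{\mathrm E\,W_2^2(\mu_X,\mu_{X^{(j)}})}{2\operatorname{Var}Y}.
$$

**Proposition 1.**

1. *The range is convex and contained in the box $\prod_j[I_j,U_j]$. Moreover, $\omega_j\le I_j\le2\omega_j$.*
2. *If the inputs have no atoms, then $t\in\mathcal T$ and $t\le t'\le U$ imply $t'\in\mathcal T$.*
3. *If the output is scalar, the quantile representation satisfies $T_j=I_j=\omega_j$ for all $j$. If in addition the inputs have no atoms, then $\mathcal T=\prod_j[I_j,U_j]$.*

By the first statement, $I_j$ measures how far input $j$ moves the law of the output. Any excess of $T_j(f)$ over $I_j$ is due to the way the model is coded. By the second, indices can be raised at will, so only the lower boundary of the range remains to be understood.

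**Example 1.** Consider the instance $Y=X_1+\sqrt2X_2Z$ of [16, Example 1], with standard normal variables. This code has total indices $(1/3,2/3)$. The quantile representation $X_1+\sqrt2|X_2|Z$ has indices $(1/3,\frac23(1-2/\pi))\approx(0.33,0.24)$, so the ranking is reversed. The range is $[1/3,1]\times[\frac23(1-2/\pi),2/3]$.

## 3 Balancing the inputs

For a vector output, a representation that suits one input may be poor for another. The compromise is described by the following set.

**Definition 3.** *Let $w\in(0,\infty)^p$. For a total order $\sigma$ on $\{1,\dots,p\}$, put*

$$
t_j^\sigma=w_j+2\sum_{k\prec_\sigma j}w_k. \tag{2}
$$

*Let $\mathcal K(w)$ be the convex hull of the $p!$ vectors $\big(1-\exp(-t_j^\sigma)\big)_{j\le p}$.*

### 3.1 A representation for each order of priority

Let $f_1,\dots,f_p$ be representations with seeds $Z_1,\dots,Z_p$, where $f_k$ is chosen to make $T_k$ small. Algorithm 1 merges them for the order $1\prec\dots\prec p$. It moves a reference run to the requested input one coordinate at a time, and moves the input of highest priority last.

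**Algorithm 1** Merge $p$ representations

> The input is $x$. The seed consists of a reference run $(X^\circ,Y^\circ)$, distributed as $(X,Y)$, and independent uniform variables $\xi_1,\dots,\xi_p$.
>
> Set $(x',y)\leftarrow(X^\circ,Y^\circ)$. For $k=p,p-1,\dots,1$:
>
> 1. use $\xi_k$ to draw $\zeta_k$ from the law of $Z_k$ given $X=x'$ and $f_k(X,Z_k)=y$;
> 2. set $x'_k\leftarrow x_k$, and then $y\leftarrow f_k(x',\zeta_k)$.
>
> Return $y$.

**Theorem 1.** *Consider any model with $I_j<w_j$ for all $j$. For every order $\sigma$, there is a representation $f$ such that*

$$
T_j(f)\le\Bigg(\sqrt{w_j}+2\sqrt{\sum_{k\prec_\sigma j}w_k}\Bigg)^2\le3t_j^\sigma,\qquad j=1,\dots,p. \tag{3}
$$

*Consequently, for every $s\in\mathcal K(w)$, there is a representation with $T(f)\le4s$.*

No smoothness is required, and the dimension of the output plays no role. The triangle inequality alone would give $\sum_k\sqrt{w_k}$ in place of $\sqrt{\sum_kw_k}$. The gain comes from the fact that each step of the algorithm is a positive semidefinite Markov operator.

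### 3.2 Optimality

The next theorem is the converse. It covers all representations, whatever their seed and their computing cost.

**Theorem 2.** *Let $w\in(0,\infty)^p$ and $\varepsilon\in(0,1)$. There is a model, with uniform inputs on $[0,1]$ and a bounded finite-dimensional output, such that*

1. *$I_j<w_j$ for all $j$;*
2. *every representation $f$ satisfies $T(f)\ge(1-\varepsilon)s$ for some $s\in\mathcal K(w)$.*

The output of this model encodes a random subgraph that connects the input $x$ to a fixed root. The proof extracts from an arbitrary representation a short path leaving each $x$. The order in which this path first changes the coordinates turns out to be an order of priority in the sense of (2).

Say that a vector $b$ is *guaranteed by $w$* if every model with $I_j<w_j$ for all $j$ has a representation with $T(f)\le b$. The two theorems identify the guaranteed vectors within a factor of four.

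**Corollary 1.** *For $b$ to be guaranteed by $w$, it is necessary that $b\ge s$ for some $s\in\mathcal K(w)$, and it is sufficient that $b\ge4s$ for some $s\in\mathcal K(w)$.*

Equal weights show what this means for screening.

**Corollary 2.** *For all $p\ge1$ and $\delta>0$, there is a model with $I_j<\delta$ for all $j$ such that every representation satisfies*

$$
\frac1p\sum_{j=1}^pT_j(f)\ge1-\frac{1-e^{-2p\delta}}{2p\delta}.
$$

For instance, take $p=100$ and $\delta=0.01$. Any chosen input can be given a total index below 1%, yet the average total index exceeds 56% in every code. With $\delta=p^{-1/2}$ and $p\to\infty$, all minimal indices tend to zero while the average index tends to one, its largest possible value.

**Remark 1.** The proof of Theorem 2 works seed by seed. The bound of Corollary 2 therefore also holds almost surely for the total indices of the function $f(\cdot,Z)$, which is the object analyzed in [8].

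## 4 Outputs of low dimension

### 4.1 Three outputs

The output in Theorem 2 has a very large dimension. If only the ratios between indices matter, three coordinates suffice.

**Theorem 3.** *Let $w\in(0,\infty)^p$ and $\varepsilon\in(0,1)$. There are a constant $c>0$ and a model, with uniform inputs on $[0,1]$ and a bounded output in $\mathbb R^3$, such that $I\le cw$ and every representation satisfies*

$$
\sum_{j\in u}w_jT_j(f)\ge(1-\varepsilon)\,c\,\Big(\sum_{j\in u}w_j\Big)^2\quad\text{for all }u\subset\{1,\dots,p\}. \tag{4}
$$

*In particular, $T(f)\ge(1-\varepsilon)c\,\mathrm E\,t^\sigma$ for some random order $\sigma$.*

The model consists of atoms placed along finely subdivided segments, a device due to Andoni, Naor and Neiman [2]. The lower bound comes from an explicit dual function. The passage from (4) to a random order is a known property of Queyranne's scheduling polyhedron [17].

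### 4.2 Two outputs

The complex square root is a classical obstruction to lifting a family of laws to a random function; see [13]. It gives a simple example in the plane. The rate below is in the spirit of the integrality gap on the hypercube found in [1].

**Proposition 2.** *Let $p=4n$ with $n\ge4$, let the inputs be uniform on $\{0,1\}$, and put*

$$
S=\Big(\sum_{j\le2n}X_j-n\Big)+\mathrm i\Big(\sum_{j>2n}X_j-n\Big).
$$

*Let $Y\in\mathbb C$ be a uniformly chosen solution of $y^2=S|S|$. Then $I_j\le1/p$ for all $j$, and every representation satisfies $p^{-1}\sum_jT_j(f)\ge c_0/\sqrt p$, where $c_0>0$ is an absolute constant.*

### 4.3 The worst-case inflation

Let $R_d(p)$ be the infimum of the numbers $R$ with the following property: whenever a model with $p$ inputs and output in $\mathbb R^d$ satisfies $I_j<w_j$ for all $j$, it has a representation with $T(f)\le Rw$.

**Corollary 3.** *For an absolute constant $c_1>0$ and all $p\ge1$,*

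$$
R_1(p)=1,\qquad c_1\sqrt p\le R_2(p)\le3p,\qquad p\le R_d(p)\le3p\quad(d\ge3).
$$

The transportation distance over the $p$-dimensional cube is also known to need distortion of order $p$ to embed in $L^1$ [11]. That result is related in spirit but is not used here.

## 5 Discussion

For a scalar output, the quantile representation is a canonical choice, since it gives every input its minimal index. For a vector output there may be no such choice. Each input can be treated optimally by a code of its own, but a common code must in general put the inputs in an order and charge each one for its predecessors. A large total index thus need not mean that the input moves the law of the output much, even when the code cannot be improved.

The results also bear on the number of repetitions studied in [16]. Let $g(x)=\mathrm E[Y\mid X=x]$, and average $m$ repetitions whose seeds are shared across inputs. The numerator of the total index of the averaged code is $D_j(g)+\{D_j(f)-D_j(g)\}/m$. In the model of Theorem 2 we have $g=0$. With weights $w_j=1/p$, a common code then needs of order $p$ times more repetitions than input-specific codes to reach the same small bias for all inputs.

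Several points are not settled. The constants 3 and 4 are not claimed to be optimal, and the order of $R_2(p)$ is known only between $\sqrt p$ and $p$. Algorithm 1 requires conditional draws of seeds, which may be expensive. Finally, the lower bounds are worst-case constructions, and the size of the inflation in epidemic models such as those of [12] is unknown.

## A Proofs

### Proof of Proposition 1

*Statement 1.* Choose at random among finitely many representations, and include the choice in the seed. The result is a representation whose indices are the corresponding convex combination. Hence $\mathcal T$ is convex. Since $\mathrm E_jf=\mathrm E[f\mid X_{-j},Z]$ approximates $f$ at least as well as $\mathrm E[f\mid X_{-j}]$, we have $T_j(f)\le U_j$.

The pair $(f(x,Z),f(x',Z))$ couples $\mu_x$ and $\mu_{x'}$, so $I_j\ge\omega_j$. For the other bound, take any representation $f_0$, add an independent copy $X_j^\circ$ of $X_j$ to the seed, and let $Y_0$ be the output of $f_0$ at $(X_{-j},X_j^\circ)$. Draw the new output $f$ given $Y_0$ from an optimal coupling of $\mu_{(X_{-j},X_j^\circ)}$ and $\mu_X$. Optimal couplings can be selected measurably in their marginals [19, Corollary 5.22]. As $Y_0$ does not depend on $X_j$,

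$$
D_j(f)\le\mathrm E|f-Y_0|^2=2\omega_j\operatorname{Var}Y.
$$

*Statement 2.* Fix $f$ and $j$. Split the space of $X_j$ into $n$ cells of probability $1/n$, and let $f_n$ run $f$ with an independent seed for each cell. For $k\ne j$, the points $X$ and $X^{(k)}$ use the same seed, so $T_k(f_n)=T_k(f)$. The points $X$ and $X^{(j)}$ use independent seeds except on an event of probability $1/n$. By integrability, with $Z'$ an independent copy of $Z$,

$$
2D_j(f_n)\to\mathrm E|f(X,Z)-f(X^{(j)},Z')|^2=2U_j\operatorname{Var}Y.
$$

Thus $\mathcal T$ is stable under replacing the $j$th coordinate by $U_j$. By convexity, any intermediate value can be used instead. It remains to do this for each $j$ in turn.

*Statement 3.* Let $f(x,\cdot)$ be the quantile function of $\mu_x$ and let $Z$ be uniform on $(0,1)$. It is classical that $\mathrm E|f(x,Z)-f(x',Z)|^2=W_2^2(\mu_x,\mu_{x'})$; see [14, Proposition 5]. Hence $T_j(f)=\omega_j$, and the first two statements give the rest. ∎

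### Proof of Theorem 1

The following operator inequality is a form of the quantum union bound [6].

**Lemma 1.** *Let $P_1,\dots,P_m$ be self-adjoint operators on a real Hilbert space, with $0\le P_k\le1$. Then, for every vector $v$,*

$$
\langle v,v-P_m\cdots P_1v\rangle\le2\sum_{k=1}^m\langle v,(1-P_k)v\rangle.
$$

*Proof.* Call the left side $\Delta$ and the sum on the right $A$. Both are nonnegative. Put $v_0=v$ and $v_k=P_kv_{k-1}$, so that $\Delta=\sum_k\langle v,(1-P_k)v_{k-1}\rangle$. The Cauchy–Schwarz inequality and $1-P_k\le1-P_k^2$ give

$$
\Delta^2\le A\sum_k\langle v_{k-1},(1-P_k^2)v_{k-1}\rangle=A\big(\|v\|^2-\|v_m\|^2\big).
$$

Finally, $\|v\|^2-\|v_m\|^2=2\Delta-\|v-v_m\|^2\le2\Delta$. ∎

Rescale and relabel so that $\operatorname{Var}Y=1$ and $\sigma$ is the natural order. Choose representations $f_k$ with $a_k:=T_k(f_k)<w_k$. Let $f$ be given by Algorithm 1, in which the conditional draws are realized by measurable functions as in Section 2.1. Let $\pi$ be the law of $(X,Y)$.

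Run the algorithm at the random input $X$. Denote by $S_k=(X^{[k]},Y^{[k]})$ the state before step $k$, and by $S_0$ the final state. Thus

$$
X^{[k]}=(X_1^\circ,\dots,X_k^\circ,X_{k+1},\dots,X_p),\qquad S_0=(X,f(X,Z)).
$$

Step $k$ uses only $S_k$ and the fresh variables $(X_k,\xi_k)$. Hence $S_p,\dots,S_0$ is a Markov chain.

Suppose that $S_k\sim\pi$, which is true for $k=p$. Then $(X^{[k]},Y^{[k]},\zeta_k)$ has the law of $(X,f_k(X,Z_k),Z_k)$. In particular, $\zeta_k$ is independent of $X^{[k]}$, and $Y^{[k]}=f_k(X^{[k]},\zeta_k)$ almost surely. Since $X_k$ is fresh,

$$
(S_k,S_{k-1},\zeta_k)\overset d=\Big(\big(X,f_k(X,Z_k)\big),\big(X^{(k)},f_k(X^{(k)},Z_k)\big),Z_k\Big). \tag{5}
$$

By induction every state has law $\pi$. The seed is independent of $X$, so $f$ is a representation.

Let $P_k$ be the transition operator of step $k$ on the space $L^2(\pi)$ of functions with values in the output space. For such a function $\varphi$, write $\bar\varphi=\varphi(X,f_k(X,Z_k))$. By (5),

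$$
\langle\varphi,P_k\psi\rangle=\mathrm E\langle\varphi(S_k),\psi(S_{k-1})\rangle=\mathrm E\langle\mathrm E_k\bar\varphi,\mathrm E_k\bar\psi\rangle.
$$

So $P_k$ is self-adjoint and $0\le P_k\le1$. For $v(x,y)=y$, the same formula gives $\langle v,(1-P_k)v\rangle=a_k$. The Markov property and Lemma 1 yield

$$
\mathrm E|Y^{[0]}-Y^{[j-1]}|^2=2\langle v,v-P_{j-1}\cdots P_1v\rangle\le4\sum_{k<j}a_k.
$$

The variable $Y^{[j-1]}=f_j(X^{[j-1]},\zeta_j)$ depends on $X_j$ only through the $j$th argument of $f_j$. By (5), therefore, $\mathrm E|(1-\mathrm E_j)Y^{[j-1]}|^2=a_j$. Since $1-\mathrm E_j$ is a contraction in $L^2$,

$$
\sqrt{T_j(f)}\le\|(1-\mathrm E_j)Y^{[j-1]}\|_{L^2}+\|Y^{[0]}-Y^{[j-1]}\|_{L^2}\le\sqrt{a_j}+2\sqrt{\sum_{k<j}a_k}.
$$

Together with $(\sqrt a+2\sqrt b)^2\le3(a+2b)$, this proves (3).

Total indices never exceed one, and

$$
\min(1,3t)\le\frac{4t}{1+t}\le4(1-e^{-t})\qquad(t\ge0).
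$$

Mixing the representations attached to the different orders gives the last assertion. ∎

### Proof of Theorem 2

By Lemma 3 in Appendix B, it suffices to build a model whose input is uniform on $V=\{1,\dots,q\}^p$. The integer $q$ will be taken large.

**The model.** Call the elements of $V$ *points*. A *line in direction $k$* is a set of $q$ points that agree outside coordinate $k$. Let $\Gamma$ be the connected graph whose nodes are the points and the lines, in which an edge $(v,k)$ joins each point $v$ to its line in direction $k$. This edge has *foot* $v$ and *length* $w_k/2$. For a set of edges $y$, let $\|y\|$ be its total length.

Fix a point $o$. Let $\mathcal Y_x$ be the family of edge sets whose set of nodes of odd degree is $\{x\}\triangle\{o\}$. Under the symmetric difference $\triangle$, the family $\mathcal Y_o$ is a group and each $\mathcal Y_x$ is one of its cosets.

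For each edge $e=(v,k)$, choose unit vectors $\phi_e(0),\phi_e(1)\in\mathbb R^2$ with inner product $\exp(-w_k/2)$. The unit vectors $\Phi(y)=\bigotimes_e\phi_e(\mathbf 1\{e\in y\})$ satisfy

$$
\langle\Phi(y),\Phi(y')\rangle=\exp(-\|y\triangle y'\|).
$$

Given $X=x$, let $Y=\kappa\,\Phi(y)$, where $y$ is uniform on $\mathcal Y_x$ and $\kappa$ is an independent random sign. Then $|Y|=1$, $\mathrm E[Y\mid X]=0$ and $\operatorname{Var}Y=1$. Hence, for every representation,

$$
T_j(f)=1-\mathrm E\langle f(X,Z),f(X^{(j)},Z)\rangle. \tag{6}
$$

**The minimal indices.** Fix $j$. For each line $\ell$ in direction $j$, choose a path $\gamma_\ell$ from $o$ to $\ell$. Let the seed be $(\kappa,C)$, with $C$ uniform on $\mathcal Y_o$. For $x\in\ell$, put

$$
y_x=C\triangle\gamma_\ell\triangle\{(x,j)\}.
$$

This set is uniform on $\mathcal Y_x$, so $\kappa\,\Phi(y_x)$ is a representation. Moreover, $\|y_X\triangle y_{X^{(j)}}\|\le w_j$. By (6), $I_j\le1-e^{-w_j}<w_j$.

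**The hidden order.** The following lemma is the main step.

**Lemma 2.** *Let $\eta\in(0,1)$, and let $q$ be large enough in terms of $p$, $w$ and $\eta$. For every family $(y_x)_{x\in V}$ with $y_x\in\mathcal Y_x$, there are orders $\sigma(x)$, $x\in V$, such that, for each $j$,*

$$
\|y_X\triangle y_{X^{(j)}}\|\ge\tfrac12\Big(t_j^{\sigma(X)}+t_j^{\sigma(X^{(j)})}\Big) \tag{7}
$$

*with probability at least $1-3\eta$.*

*Proof.* Put $\bar w=\sum_kw_k$ and $w_0=\min_kw_k$. Say that two points $x,x'$ are *linked* if they differ in exactly one coordinate and $\|y_x\triangle y_{x'}\|\le2\bar w$. In that case $y_x\triangle y_{x'}$ has at most $4\bar w/w_0$ edges.

*Step 1: clusters.* We partition $V$ by the ball-growing method of [3]. Pick an unassigned point $r$. Let $B_i$ be the set of points that can be reached from $r$ by at most $i$ links, using unassigned points only. Take the least $i$ such that $|B_{i+1}|\le(1+\eta)|B_i|$, and make $B_i$ a cluster with center $r$. Repeat until every point is assigned.

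Since $(1+\eta)^i\le|B_i|\le q^p$, each cluster has radius at most $p\log q/\log(1+\eta)$. A link between this cluster and a later one has an end in $B_{i+1}\setminus B_i$. That set has at most $\eta|B_i|$ points, each with fewer than $q$ links in direction $j$. In total, at most $\eta q^{p+1}$ links in direction $j$ join different clusters. Each of them equals $\{X,X^{(j)}\}$ with probability $2q^{-p-1}$, so

$$
\mathrm P(X\text{ and }X^{(j)}\text{ are linked and lie in different clusters})\le2\eta. \tag{8}
$$

Let $r(x)$ be the center of the cluster of $x$, and put $z_x=y_x\triangle y_{r(x)}$. By the bound on the radius, $z_x$ has at most

$$
M=\frac{4\bar w\,p\log q}{w_0\log(1+\eta)}
$$

edges.

*Step 2: orders.* The set of nodes of odd degree in $z_x$ is $\{x\}\triangle\{r(x)\}$. Hence $z_x$ contains a simple path from $x$ to $r(x)$, which is empty if $x=r(x)$. Fix such a path. It is a sequence of moves from a point to a line to another point. A move in direction $k$ changes coordinate $k$ only and has length $w_k$. Let $\sigma(x)$ list the directions by their first occurrence along the path, with the unused directions last.

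Let $z_x^j$ be the set of edges of $z_x$ whose foot has $j$th coordinate $x_j$. If $r(x)_j\ne x_j$, the path contains a move in direction $j$. All edges before the first such move, and the first edge of that move, belong to $z_x^j$. Therefore

$$
r(x)_j\ne x_j\quad\Longrightarrow\quad\|z_x^j\|\ge\frac{w_j}2+\sum_{k\prec_{\sigma(x)}j}w_k=\tfrac12t_j^{\sigma(x)}. \tag{9}
$$

*Step 3: absence of cancellation.* Let $N_j(x)$ be the set of $j$th coordinates of $x$, of $r(x)$ and of the feet of the edges of $z_x$. It has at most $M+2$ elements. Write $x=X$ and $x'=X^{(j)}$. The coordinate $x_j'$ is uniform and independent of $x$, and $x_j$ is uniform and independent of $x'$. For large $q$, it follows that

$$
\mathrm P\big(x_j'\in N_j(x)\text{ or }x_j\in N_j(x')\big)\le2(M+2)/q\le\eta. \tag{10}
$$

Suppose that neither event in (8) and (10) occurs. Then $x\ne x'$. If the two points are not linked, (7) holds because $t_j^\sigma\le2\bar w$ for every order. If they are linked, they have a common center $r$, and

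$$
y_x\triangle y_{x'}=z_x\triangle z_{x'}.
$$

Since $x_j\notin N_j(x')$, we have $r_j\ne x_j$, and no edge of $z_x^j$ lies in $z_{x'}$. The same holds with $x$ and $x'$ exchanged. Thus $z_x\triangle z_{x'}$ contains the disjoint sets $z_x^j$ and $z_{x'}^j$, and (9) gives (7). ∎

**Conclusion.** Let $f$ be any representation. As $V$ is finite, for almost every seed $z$ there is a family $y_x\in\mathcal Y_x$ such that $f(x,z)=\pm\Phi(y_x)$ for all $x$. Whatever the signs,

$$
1-\langle f(x,z),f(x',z)\rangle\ge1-\exp(-\|y_x\triangle y_{x'}\|).
$$

The function $t\mapsto1-e^{-t}$ is increasing and concave, with values in $[0,1]$. Since $X^{(j)}$ has the law of $X$, Lemma 2 gives

$$
D_j(f(\cdot,z))\ge s_j(z)-3\eta,\qquad s_j(z):=\mathrm E\big[1-\exp(-t_j^{\sigma(X)})\big].
$$

The vector $s(z)$ belongs to $\mathcal K(w)$. It is measurable in $z$, because there are only finitely many families $(y_x)$. Its coordinates are at least $1-e^{-w_0}$. Choose $\eta$ such that $3\eta\le\varepsilon(1-e^{-w_0})$. Then $D_j(f(\cdot,z))\ge(1-\varepsilon)s_j(z)$ for all $j$, and integration over $z$ proves the theorem.

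Remark 1 follows from the same inequality, because $f(\cdot,z)$ has variance at most one and the reduction in Lemma 3 holds for each fixed $z$. ∎

### Proof of Corollaries 1 and 2

Sufficiency in Corollary 1 is Theorem 1. Necessity follows from Theorem 2 by letting $\varepsilon\to0$, since $\mathcal K(w)$ is compact.

For Corollary 2, take $w_j=\delta$. Every $s\in\mathcal K(w)$ satisfies

$$
\frac1p\sum_js_j=1-\frac1p\sum_{k=1}^pe^{-(2k-1)\delta}=1-\frac{1-e^{-2p\delta}}{2p\sinh\delta}.
$$

As $\sinh\delta>\delta$, it suffices to apply Theorem 2 with a small enough $\varepsilon$. ∎

### Proof of Theorem 3

By Lemma 3, the input may again be taken uniform on $V=\{1,\dots,q\}^p$. Fix $q$ and $\eta\in(0,1/2)$ such that

$$
\frac{(1-2\eta)(1-3/q)}{1+\eta}\ge1-\varepsilon. \tag{11}
$$

**The model.** Place the nodes of $\Gamma$ at distinct points of the curve $r\mapsto(r,r^2,r^3)$, and draw the edges as segments. Any four nodes are affinely independent, so two segments can meet only at a common end. Let $\Omega$ be the union of the segments and let $L_e$ be the Euclidean length of $e$.

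Let $n$ be a large integer. Divide each edge $e=(v,k)$ into $n_e=\lceil nL_e^2/w_k\rceil$ equal pieces. The division points, nodes included, are called *sites*, and their number is denoted by $N$. Identifying each point with its position in $\mathbb R^3$, define

$$
\mu_x=\frac1{N+1}\Big(\delta_x+\sum_{\text{sites }s}\delta_s\Big),\qquad c=\frac1{n(N+1)\operatorname{Var}Y}.
$$

**The minimal indices.** Fix $j$. Put one labeled particle on each site, and an extra particle on the line through $x$ in direction $j$. This configuration does not depend on $x_j$. Now move the extra particle, and every particle interior to the edge $e=(x,j)$, by one piece toward $x$. The resulting configuration has empirical law $\mu_x$.

Let the seed be a uniformly chosen label and let $f$ be the final position of that particle. Exactly $n_e$ particles move, each by $L_e/n_e$. Hence

$$
D_j(f)\le\max_{e=(x,j)}\frac{n_e(L_e/n_e)^2}{N+1}\le\frac{w_j}{n(N+1)},
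$$

which gives $I_j\le cw_j$.

**A dual function.** Fix a nonempty set $u$ and put $\lambda_j=w_j\mathbf 1\{j\in u\}$. For two points $x$ and $v$, write

$$
\chi_j=\mathbf 1\{x_j=v_j\}-\frac1q,\qquad a=\sum_j\lambda_j\chi_j,\qquad a_k=\sum_{j\ne k}\lambda_j\chi_j.
$$

With $\beta=q^{-1}(1-q^{-1})$, we have $\chi_j^2=(1-2/q)\chi_j+\beta$. The quantity $a_k$ depends on $v$ only through its line $\ell$ in direction $k$. We may therefore define a function on the nodes by

$$
\varphi_x(v)=a^2-\beta\sum_j\lambda_j^2,\qquad
\varphi_x(\ell)=a_k^2+(1-2/q)\lambda_ka_k-\beta\sum_{j\ne k}\lambda_j^2.
$$

Both expressions have mean zero when $x$ is uniform, and they depend only on the coordinates of $x$ in $u$. Along the edge $e=(v,k)$, the increment is

$$
G_e(x):=\varphi_x(v)-\varphi_x(\ell)=\lambda_k\sum_j\lambda_jb_j\chi_j,
$$

where $b_k=1-2/q$ and $b_j=2\cdot\mathbf 1\{x_k=v_k\}-1$ for $j\ne k$. In both cases $|b_j|\le1$, and $b_j$ does not depend on $x_j$.

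For any real function $h$ on $V$,

$$
\mathrm E[h\,b_j\chi_j]=\tfrac12\,\mathrm E\big[b_j\{h(X)-h(X^{(j)})\}\{\chi_j(X)-\chi_j(X^{(j)})\}\big].
$$

The last factor is at most one in absolute value. Hence

$$
\mathrm E[h(X)G_e(X)]\le\frac{w_k}2\sum_j\lambda_j\,\mathrm E|h(X)-h(X^{(j)})|. \tag{12}
$$

Extend $\varphi_x$ to $\Omega$ by setting $\varphi_x(s)=\varphi_x(\ell)+\theta_e(s)G_e(x)$ on the edge $e$. Here $\theta_e$ equals zero on the fraction $\eta$ of the edge nearest to $\ell$, equals one on the fraction $\eta$ nearest to $v$, and is affine in between. Then

$$
\mathrm E\,\varphi_X(s)=0\quad\text{for every }s\in\Omega. \tag{13}
$$

**The dual inequality.** We claim that, for $n$ large enough, every map $F$ from $\{1,\dots,q\}^u$ to the sites satisfies

$$
\mathrm E\,\varphi_X(F(X_u))\le\frac{(1+\eta)n}{1-2\eta}\sum_{j\in u}w_jD_j(F). \tag{14}
$$

Define the *star* of a node as the set of points of its edges $e$ at distance less than $\eta L_e$ from it. The stars and the interiors of the edges form an open cover of the compact set $\Omega$. Hence there is $\rho>0$, independent of $n$, such that every subset of $\Omega$ of diameter less than $\rho$ lies in one star or in one edge. There are three cases.

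*The range of $F$ lies in a star.* Each $\varphi_x$ is constant on that star, so the left side of (14) vanishes by (13).

*The range of $F$ lies in an edge $e=(v,k)$.* The left side equals $\mathrm E[\theta_e(F(X_u))G_e(X)]$. Distinct sites of $e$ are at least $L_e/n_e$ apart. Thus, for any two sites $s,s'$ of $e$,

$$
|\theta_e(s)-\theta_e(s')|\le\frac{|s-s'|}{(1-2\eta)L_e}\le\frac{n_e|s-s'|^2}{(1-2\eta)L_e^2}.
$$

For large $n$ we have $w_kn_e/L_e^2\le(1+\eta)n$ on every edge, and (12) gives (14).

*The range of $F$ has diameter at least $\rho$.* Then $F$ changes by at least $\rho/p$ between two arguments that differ in a single coordinate. The sum in (14) is therefore bounded below by a positive constant that depends neither on $n$ nor on $F$. The left side is at most $\sup_{x,s}|\varphi_x(s)|$, which does not depend on $n$ either. So (14) holds for large $n$.

Choose $n$ large enough for all sets $u$.

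**Conclusion.** Let $f$ be a representation. Apply (14) with the seed and the inputs outside $u$ held fixed, and then integrate over them. By (13) and the definition of $\mu_x$, the left side becomes

$$
\mathrm E\,\varphi_X(Y)=\frac{\mathrm E\,\varphi_X(X)}{N+1}
=\frac{(1-1/q)^2(\sum_j\lambda_j)^2-\beta\sum_j\lambda_j^2}{N+1}
\ge\frac{(1-3/q)(\sum_{j\in u}w_j)^2}{N+1}.
$$

With (11), this proves (4). The last assertion of the theorem follows from Lemma 4. ∎

### Proof of Proposition 2

We have $\mathrm EY=0$ and $\operatorname{Var}Y=\mathrm E|S|^2=p/4$. Write two values of $S$ as $re^{\mathrm i\alpha}$ and $r'e^{\mathrm i\alpha'}$, with $|\alpha-\alpha'|\le\pi$. The corresponding solutions satisfy

$$
|re^{\mathrm i\alpha/2}-r'e^{\mathrm i\alpha'/2}|\le|re^{\mathrm i\alpha}-r'e^{\mathrm i\alpha'}|.
$$

For each $x_{-j}$, we can thus choose solutions for $x_j=0$ and $x_j=1$ at distance at most one. Multiplying by a common random sign gives a representation with $D_j\le1/4$. Hence $I_j\le1/p$.

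For the lower bound, freeze the seed of an arbitrary representation. This gives a function $F$ with $F^2=S|S|$. In each half of the inputs, independently, switch the coordinates from zero to one in a uniformly random order. For all integers $a,b\in[-n,n]$, this defines a point $x(a,b)$ of the cube at which $S=a+\mathrm ib$. Edges of the integer grid are mapped to edges of the cube.

For an integer $1\le r\le\sqrt n$, go once around the square $\max(|a|,|b|)=r$. A solution of $y^2=S|S|$ that is continued along the square returns with the opposite sign. On some grid edge of the square, therefore, $F$ passes from a value $y$ to $-y'$, where $y'$ is the continuation of $y$. The angle between $y$ and $y'$ is acute, so the squared increment of $F$ is at least $|y|^2+|y'|^2\ge2r^2$. The squares have no edge in common. Hence the squared increments over all their edges sum to at least $c'n^{3/2}$, for an absolute constant $c'>0$.

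The grid edge from $(a,b)$ to $(a+1,b)$ is mapped to a uniformly chosen cube edge with these two values of $S$. For $|a|,|b|\le\sqrt n$, Stirling's formula shows that the number of such cube edges is

$$
(n-a)\binom{2n}{n+a}\binom{2n}{n+b}\ge c''2^p,
$$

with an absolute constant $c''>0$. Vertical grid edges are treated in the same way. Averaging over the two random orders gives

$$
c'n^{3/2}\le\frac1{c''2^p}\sum_{\text{cube edges }\{x,x'\}}|F(x)-F(x')|^2=\frac2{c''}\sum_jD_j(F).
$$

Integrate over the seed and divide by $p\operatorname{Var}Y=p^2/4$. ∎

### Proof of Corollary 3

Clearly $R_d(p)\ge1$, and Proposition 1 gives $R_1(p)=1$.

By the Cauchy–Schwarz inequality, the vector $t=pw$ satisfies the hypothesis of Lemma 4. Hence $\mathrm E\,t^\sigma\le pw$ for some random order. Mixing the representations in (3) gives $R_d(p)\le3p$ for every $d$.

Theorem 3 with $w_j=1$ and $u=\{1,\dots,p\}$ gives a model with $I_j\le c$ in which $\max_jT_j(f)\ge(1-\varepsilon)cp$ for every $f$. Hence $R_d(p)\ge p$ for $d\ge3$.

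Finally, $R_2(p)$ is nondecreasing in $p$, because an input that the model ignores can be regarded as part of the seed. Proposition 2 then gives the lower bound for $d=2$. ∎

## B Two auxiliary lemmas

**Lemma 3.** *Let $(\mu_v)$ be a model with uniform input on $\{1,\dots,q\}^p$. Consider the model with uniform input on $[0,1]^p$ whose output law at $x$ is $\mu_{(\lceil qx_1\rceil,\dots,\lceil qx_p\rceil)}$. Every representation of the first model gives one of the second with the same indices. Every representation $f$ of the second gives a representation $f^\circ$ of the first with $T(f^\circ)\le T(f)$.*

*Proof.* The first assertion is immediate. For the second, add to the seed independent variables $A_{j,i}$, uniform on $((i-1)/q,i/q]$, and put

$$
f^\circ(v,(Z,A))=f\big((A_{1,v_1},\dots,A_{p,v_p}),Z\big).
$$

This variable has law $\mu_v$. If $v$ and $v'$ differ exactly in coordinate $j$, the two arguments of $f$ have the law of $(X,X^{(j)})$ conditioned on lying in the cells $v$ and $v'$. Such pairs contribute equally to $D_j(f^\circ)$ and $D_j(f)$. Pairs with $v=v'$ contribute nothing to $D_j(f^\circ)$. The two models have the same output variance. ∎

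The last lemma is a form of the description of the scheduling polyhedron in [17].

**Lemma 4.** *Let $w\in(0,\infty)^p$ and $t\in\mathbb R^p$. If $\sum_{j\in u}w_jt_j\ge(\sum_{j\in u}w_j)^2$ for every $u$, then $t\ge\mathrm E\,t^\sigma$ for some random order $\sigma$.*

*Proof.* Otherwise $t$ can be strictly separated from the closed convex set $\operatorname{conv}\{t^\sigma\}+[0,\infty)^p$. This gives a vector $\alpha\ge0$ with $\alpha\cdot t<\alpha\cdot t^\sigma$ for every $\sigma$. Relabel so that $r_j=\alpha_j/w_j$ is nonincreasing, put $r_{p+1}=0$, and let $\sigma$ be the natural order. By (2), $\sum_{j\le k}w_jt_j^\sigma=(\sum_{j\le k}w_j)^2$. Summation by parts yields

$$
\alpha\cdot t=\sum_{k=1}^p(r_k-r_{k+1})\sum_{j\le k}w_jt_j\ge\sum_{k=1}^p(r_k-r_{k+1})\Big(\sum_{j\le k}w_j\Big)^2=\alpha\cdot t^\sigma,
$$

which is a contradiction. ∎
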